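\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\theexample}{\Alph{example}}
\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\cPE}{\mathbf{PE}}
\newcommand{\MLP}{f^{\mathrm{MLP}}}
\newcommand{\Linv}{L^2_{\mathrm{inv}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\mse}[1]{\|#1\|_{\mathrm{MSE}}}
\DeclareMathOperator{\tr}{tr}

\title{How many anchors do Graph Neural Networks need on random graphs?\\ Eight suffice in every latent dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

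\begin{document}
\maketitle

\begin{abstract}
On large latent position random graphs, a Graph Neural Network (GNN) labels the nodes by a function of their latent positions. Keriven and Vaiter showed that distance-based Positional Encodings (PEs) can reach every identifiable function, for a short list of models. We prove such a universality result for all twin-free real-analytic kernels on connected manifolds, with arbitrary densities, and for all strictly monotone distance kernels on closed connected Riemannian manifolds, with positive densities. The PE runs an ordinary GNN from eight anchor nodes and averages over them. This number depends neither on the accuracy nor on the latent dimension, and the model need not be generic. As a consequence, the Weisfeiler--Leman hierarchy collapses on these models: patterns of treewidth at most nine identify them. We also give an analytic model on which the previously studied PEs fail. The proof rests on a result in invariant theory: in any dimension, a family of polynomials is determined by its second-order expansion along the subspace that its gradients generate from six generic vectors.
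\end{abstract}

\section{Introduction}

The expressive power of Graph Neural Networks (GNNs) is usually measured against the Weisfeiler--Leman (WL) hierarchy \cite{xu}. One can climb this hierarchy by marking a few \emph{anchor} nodes, passing messages, and pooling over the choice of anchors \cite{you,li,vignac,qian}. On arbitrary graphs, no fixed number of anchors is enough \cite{cfi}.

Large graphs are more naturally described by latent position models \cite{hoff}, on which GNNs converge to functions of the latent variable \cite{kbv20}. Keriven and Vaiter \cite{kv} characterized the space of these functions and showed how it depends on the Positional Encoding (PE) given as input. The central question is whether some PE is \emph{universal}, in the sense that it reaches every function that can be learned from the graph at all. For Bernoulli edges, they established this in four cases originating in \cite{kbv21}: certain block models, additive kernels, radial kernels in dimension one, and spherical kernels under an injectivity condition on the density. Recent work on node-level generalization still relies on these cases \cite{kvi}.

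More general results let the order of the network grow. Higher-order graphon networks are universal when their order is unrestricted \cite{hj}. Point clouds in $\R^d$ are identified by the $(d-1)$-dimensional WL test \cite{dellerose}. On a $d$-dimensional analytic model, $2d+1$ generic anchors separate the latent points \cite{sontag}. Other results assume generic inputs \cite{sd} or use random node identifiers \cite{sato}. Growth with the dimension seems natural, since trilateration needs $d+1$ anchors. We show that it is unnecessary.

\paragraph{Contributions.}
We prove that a PE with \textbf{eight anchors is universal in every latent dimension} (Theorem~\ref{thm:node}), for two classes of models that contain the usual Euclidean, spherical, hyperbolic, dot-product and manifold models. It also \textbf{separates non-isomorphic models} (Theorem~\ref{thm:graph}), so a fixed level of the WL hierarchy is complete on them (Corollary~\ref{cor:wl}). To our knowledge, no dimension-free bound valid for all densities was known, even for the Gaussian kernel. In contrast, the PEs of \cite{kv} can be reduced to constants on such models (Proposition~\ref{prop:fail}). Our main tool is a \textbf{rigidity theorem for polynomials} (Theorem~\ref{thm:alg}). Proofs are in the Appendix.

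\section{Background on latent position models and GNNs}

The latent space $\X$ is a compact metric space and is the support of a probability measure $P$. For $X=(x_1,\dots,x_n)$ we write $\iota_Xf=[f(x_i)]_{i=1}^n$, and $\mse{Z}=n^{-1/2}\|Z\|_F$. Push-forwards of measures are denoted by $\#$.

\paragraph{Random graphs.}
As in \cite{kv}, the $x_i$ are i.i.d.\ with law $P$. Given $X$, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with mean $\alpha_nw(x_i,x_j)$. The kernel $w:\X^2\to[0,1]$ is symmetric and continuous, and $\alpha_n\gtrsim(\log n)/n$. We put $S=A/(n\alpha_n)$, and $\mathbf S$ is the integral operator of $w$ on $L^2(P)$.

We consider kernels $w=v\circ k$, where the \emph{link} $v$ is any continuous injective function on an interval, and $(k,P)$ is of one of the following two types. In both, $M$ has an arbitrary dimension $d\ge1$.

\begin{example}[Analytic models]\label{ex:A}
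$M$ is a connected real-analytic manifold, and $P$ has a density and compact support $\X\subset M$. The kernel $k$ is symmetric and analytic on $M\times M$, and has no twins: $k(x,\cdot)\ne k(x',\cdot)$ for $x\neq x'$.
\end{example}

The density need not be continuous, and its support need not be connected. The choice $k=\|x-y\|^2$ gives all strictly monotone radial kernels, on $\R^d$ or on any connected analytic submanifold of a Euclidean space. The choices $k=\ip{x,y}$ and $k=\cosh\operatorname{dist}(x,y)$ give dot-product and hyperbolic models.

\begin{example}[Riemannian models]\label{ex:B}
$\X=M$ is a closed connected smooth Riemannian manifold, $P$ has an almost everywhere positive density, and $k=\operatorname{dist}^2$.
\end{example}

We denote by $\mathbf K$ the integral operator of $k$, and put $k_y=k(y,\cdot)$ and $k_2(y,z)=\ip{k_y,k_z}_{L^2(P)}$.

\paragraph{Symmetries.}
An \emph{isomorphism} of models is a homeomorphism $\phi:\X\to\X'$ with $\phi_\#P=P'$ and $w'(\phi(x),\phi(y))=w(x,y)$; see \cite{ls} for the general theory. We denote by $\Linv$ the square-integrable functions, of any output dimension, such that $f\circ\phi=f$ almost everywhere for every automorphism $\phi$.

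\paragraph{GNNs and PEs.}
Given a shift matrix $K$, a GNN $\Phi_\theta(K,\cdot)$ is a composition of layers
\[
Z\mapsto\mathrm{ReLU}\big(Z\theta_0+KZ\theta_1+n^{-1}1_n1_n^\top Z\theta_2+1_nb^\top\big),
\]
followed by an affine map. This is the architecture of \cite{kv} with a mean readout. Multi-layer perceptrons with ReLU activation are denoted by $\MLP$. Following \cite{kv}, $\F_\PE$ is the set of square-integrable $f$ such that, for every $\epsilon>0$, some parameter $\gamma$ independent of $n$ satisfies
\[
\mathbb P\big(\mse{\PE_\gamma-\iota_Xf}\ge\epsilon\big)\xrightarrow[n\to\infty]{}0 .
\]
By \cite[Thm.~1]{kv}, their GNNs with inputs in a set $\mathcal B$ approximate exactly $\F_{\mathbf S}(\mathcal B)$. This is the closure of $\mathcal B$ under linear combinations, Lipschitz maps, $\mathbf S$ and $L^2$ limits.

\section{Function spaces of anchored Positional Encodings}\label{sec:main}

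The symmetries of the model limit what any method can compute.

\begin{proposition}\label{prop:ceiling}
For every PE that depends only on the graph, $\F_\PE\subset\Linv$.
\end{proposition}

Two base sets are studied in \cite{kv}. The set $\F_{\mathrm{Eig}}$ comes from SignNet \cite{lim}, and consists of even functions of the leading eigenfunctions, which are assumed to be simple. The set $\F_{\mathrm{Dist}}$ consists of the functions $y\mapsto\int f(w_1(y,z),\dots,w_q(y,z))\,dP(z)$, where $w_j$ is the kernel of $\mathbf S^j$. They do not always attain the bound.

\begin{proposition}\label{prop:fail}
There is an analytic model, with a positive semi-definite kernel, on which $\F_{\mathbf S}(\F_{\mathrm{Dist}}\cup\F_{\mathrm{Eig}})$ contains only constants for every $q$, while $\Linv$ contains non-constant functions.
\end{proposition}

We combine the same building blocks in a different way. Let $S_\tau$ be obtained from $S$ by applying the filter $\lambda\mapsto\mathrm{ReLU}(\lambda-\tau)-\mathrm{ReLU}(-\lambda-\tau)$ to its eigenvalues. Define
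\[
K=\frac1n\MLP_{\gamma_1}(nS_\tau),\qquad Z=\frac1n\sum_j\MLP_{\gamma_2}\big(n[Ke_j,K^2e_j]\big),
\]
where the $e_j$ are the basis vectors of $\R^n$. The first MLP acts entrywise and serves to invert the link. The second acts on rows, so $Z$ is the distance encoding of \cite{kv} with $q=2$, applied to $K$. The \textbf{anchored PE} is
\begin{equation}\label{eq:pe}
\PE_\gamma=\frac1{n^7}\sum_{j_0,\dots,j_6}\MLP_{\gamma_3}\Big(\frac1n\sum_{j_7}\Phi_\theta\big(K,[Z,nKe_{j_0},\dots,nKe_{j_7}]\big)\Big),
\end{equation}
with $\gamma=(\tau,\gamma_1,\gamma_2,\theta,\gamma_3)$. It is deterministic and permutation-equivariant. It extends the one-anchor architecture of \cite{vignac,kbv21} to eight anchors, pooled in two stages.

\begin{theorem}\label{thm:node}
For every model of Example~\ref{ex:A} or~\ref{ex:B}, of any dimension, the PE \eqref{eq:pe} satisfies
\[
\F_\PE=\Linv .
\]
\end{theorem}

The depth and the widths depend on the model and on the accuracy, as in \cite{kv}. The number of anchors does not. The same holds at the level of graphs.

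\begin{theorem}\label{thm:graph}
Consider two non-isomorphic models from the same example, with the same link and possibly different dimensions. For every $\epsilon>0$ there is $\gamma$ such that, with probability tending to one, $\mse{\PE_\gamma}<\epsilon$ on the first model and $\mse{\PE_\gamma-1_n}<\epsilon$ on the second.
\end{theorem}

For a loopless multigraph $F$, let $t(F,w)=\int\prod_{ij\in E(F)}w(x_i,x_j)\prod_idP(x_i)$. The levels of the WL hierarchy on graphons correspond to these densities for $F$ of bounded treewidth \cite{boker}.

\begin{corollary}\label{cor:wl}
Two models from the same example, with the same link, are isomorphic as soon as $t(F,w)=t(F,w')$ for all loopless multigraphs $F$ of treewidth at most $9$.
\end{corollary}

\section{Why the dimension plays no role}\label{sec:alg}

The first anchor turns the model into a family of polynomials on a tangent space. The next six give generic vectors in this space, and the last one computes traces. We first explain why this information is enough.

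\subsection{Six generic vectors}

Let $V$ be a Euclidean space, and $\mathcal P$ a countable indexed family of polynomials on $V\times V$. Linear maps of $V$ act diagonally on $V^2$. We write $\nabla_1p,\nabla_2p$ for the two partial gradients, and $\nabla^2_{ij}p\in\operatorname{End}(V)$ for the four blocks of the Hessian.

A subspace $E\subset V$ is \textbf{stable} if $\nabla p(E^2)\subset E^2$ for all $p\in\mathcal P$. For $\xi\in V^6$, let $E(\xi)$ be the smallest stable subspace containing $\xi_1,\dots,\xi_6$. We call $\xi$ \textbf{generic} if $\dim E(\xi)$ is maximal. Below, $\KK_i\in\{\R,\mathbb C,\mathbb H\}$, and $U(m,\KK_i)$ is the corresponding orthogonal, unitary or compact symplectic group.

\begin{theorem}\label{thm:alg}
Let $\xi\in V^6$ be generic for $\mathcal P$, and $E=E(\xi)$.
\begin{enumerate}
\item[(i)] There is an orthogonal decomposition $V=E_0\oplus\bigoplus_i\KK_i^{n_i\times M_i}$ in which $E$ consists of $E_0$ and of the first $m_i>2n_i$ columns of each block. Every $p\in\mathcal P$ is invariant under the identity component of $\prod_iU(M_i,\KK_i)$, acting on the right.
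\item[(ii)] Let $\mathcal P'$ be another family, with the same indices, for which $\xi$ is generic. If each $p$ and its counterpart $p'$ have the same value, gradient and Hessian at every point of $E^2$, then $\mathcal P=\mathcal P'$.
\end{enumerate}
\end{theorem}

Thus six generic vectors generate the whole space, unless a classical group of symmetries prevents it. To see where the group comes from, move $\xi$, so that $E(\xi)$ turns inside $V$. Parallel transport along this motion preserves the polynomials, so its curvature consists of infinitesimal symmetries of $E$. These are spanned by elements that fix four generic vectors, which forces the matrix structure in (i).

We use Theorem~\ref{thm:alg} through a list of scalar invariants. A \emph{word} is a formal expression built from $\xi_1,\dots,\xi_6$ by rational linear combinations and by the operations $(c,c')\mapsto\nabla_ip(c,c')$. The values $c(\xi)$ of the words form a dense subset of $E(\xi)$. They are polynomial in $\xi$, so almost every $\xi$ is generic. An \emph{operator word} $C$ is a finite, possibly empty, product of blocks $\nabla^2_{ij}p(c,c')$. Define the countable list
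\begin{equation}\label{eq:chi}
\chi(\mathcal P,\xi)=\big(p(0),\ \ip{c(\xi),c'(\xi)},\ \tr C(\xi)\big)_{p,c,c',C}.
\end{equation}

\begin{corollary}\label{cor:chi}
Let $\xi$ be generic for $(V,\mathcal P)$ and $\xi'$ for $(V',\mathcal P')$. If $\chi(\mathcal P,\xi)=\chi(\mathcal P',\xi')$, there is a linear isometry $U$ of $V$ onto $V'$ such that $p'\circ U=p$ for all $p$.
\end{corollary}

\subsection{Discussion}

\paragraph{From polynomials to graphs.}
Around the first anchor, a local covariance computation, as in local PCA \cite{singer}, gives a chart $u$ with values in the tangent space $V$. We take for $\mathcal P$ the moments of the model in this chart. Message passing computes their gradients and Hessians, so the network can evaluate \eqref{eq:chi}. Corollary~\ref{cor:chi} then identifies the model in the chart. In Example~\ref{ex:B} the chart covers almost all of $M$, and in Example~\ref{ex:A} analyticity extends the identification.

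\paragraph{Related ideas in geometry.}
The spaces $E(\xi)$ resemble the generalized sections of \cite{got}, except that here no group is given in advance. The index inequality in Lemma~\ref{lem:lie} is due to Andreev, Vinberg and Elashvili \cite{ave}. Mendes and Radeschi \cite{mr} use polynomials in several vector variables to test whether a foliation comes from a group. Proposition~\ref{prop:fail} uses a focal manifold of Ferus, Karcher and M\"unzner \cite{fkm}.

\paragraph{Limitations.}
Connectedness of $M$ cannot be dropped. Block models include all finite graphs, for which Corollary~\ref{cor:wl} is false with any fixed treewidth \cite{cfi,dvorak}. Our results are qualitative and give no bound on depth or width. The exact average in \eqref{eq:pe} takes $n^8$ evaluations of the GNN; subsampling it gives up exact equivariance.

\section{Conclusion}

On analytic and Riemannian latent position models, a fixed number of anchors lets message passing compute every identifiable function, in all dimensions. The number eight is probably not optimal, and we do not know whether one anchor already suffices. Approximation rates, and kernels with a hard threshold, also remain to be studied.

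\appendix

\section{Proofs of Sec.~\ref{sec:main}}

\subsection{Proof of Prop.~\ref{prop:ceiling}}

Let $f\in\F_\PE$ and let $\phi$ be an automorphism. The pairs $(X,A)$ and $(\phi(X),A)$ have the same law. Hence a PE that is within $\epsilon$ of $\iota_Xf$ with probability tending to one is also within $\epsilon$ of $\iota_X(f\circ\phi)$ with probability tending to one. The law of large numbers gives $\|f-f\circ\phi\|_{L^2}\le2\epsilon$, for every $\epsilon$. \qed

\subsection{Proof of Prop.~\ref{prop:fail}}

Let $G_0,\dots,G_4$ be symmetric, orthogonal, anticommuting $8\times8$ matrices with product $I$ (the Clifford system of $\mathbb H^2$). On $\R^{24}$, put
\[
Q_i=G_i\oplus G_i\oplus(-G_i),\qquad \Omega=Q_0\cdots Q_4=I\oplus I\oplus(-I).
\]
For $t\in\mathbb S^4$, the matrix $\pi_t=\frac12(I+\sum_it_iQ_i)$ is an orthogonal projector of rank $12$. A unit vector $x$ in its range satisfies $\ip{Q_ix,x}=t_i$, so it determines $t=t(x)$. These unit vectors form a connected analytic manifold $M$, an $\mathbb S^{11}$-bundle over $\mathbb S^4$. Define $P$ by drawing $t$ uniformly, and then a uniform point in the fiber. Let $w=k=\frac12(1+\ip{x,y})$.

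The measure $P$ is centered, with covariance $I/24$. Hence $w_j=2^{-j}(1+24^{1-j}\ip{x,y})$, and the only simple eigenfunction of $\mathbf S$ is the constant. Moreover $\|\pi_tx\|^2=\frac12(1+\ip{t,t(x)})$, so the law of $\ip{x,y}$ under $y\sim P$ does not depend on $x\in M$. Thus $\F_{\mathrm{Dist}}$ and $\F_{\mathrm{Eig}}$ consist of constants, which $\mathbf S$ preserves.

An automorphism preserves inner products, so it extends to some $U\in O(24)$. For traceless symmetric $Y$, the fourth moments of the sphere give $168\int\ip{Yy,y}^2dP(y)=\tr(Y\mathcal Q(Y))$, where
\[
\mathcal Q(Y)=\frac1{20}\sum_i\tr(YQ_i)Q_i+\frac12Y+\frac1{10}\sum_iQ_iYQ_i .
\]
This self-adjoint operator equals $7/5$ on the span of the $Q_i$, and has norm at most $1$ on its orthogonal complement. Conjugation by $U$ therefore preserves this span and acts orthogonally on it. It follows that $U\Omega U^\top=\pm\Omega$, and the sign is $+$ because $\tr\Omega=8$. The continuous function $\ip{\Omega x,x}$ is thus invariant, and it takes both values $\pm1$ on $M$. \qed

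\subsection{Proof of Theorems~\ref{thm:node} and~\ref{thm:graph}}

\subsubsection{The continuous network}

Replace $K$ by $\mathbf K$, and averages by integrals. With $\mathbf Z(y)=\int\MLP_{\gamma_2}(k(y,z),k_2(y,z))\,dP(z)$, we obtain
\begin{equation}\label{eq:cpe}
\cPE(y)=\int\MLP_{\gamma_3}\Big(\int\Phi_\theta\big(\mathbf K,[\mathbf Z,k_{a_0},\dots,k_{a_7}]\big)(y)\,dP(a_7)\Big)\,dP^{\otimes7}(a_0,\dots,a_6).
\end{equation}

\begin{lemma}\label{lem:conv}
Fix $\gamma_2,\theta,\gamma_3$ and $\epsilon>0$. There are $\tau,\gamma_1$ such that $\mathbb P(\mse{\PE_\gamma-\iota_X\cPE}\ge\epsilon)\to0$. One choice can serve two models with the same link.
\end{lemma}

\begin{proof}
We start with the thresholding argument of \cite{chatterjee,kv}. Let $W=[w(x_i,x_j)/n]$, so that $\|W\|_F\le1$, and let $W_\tau$ be its filtered version. By Fact~\ref{fact:conc} and Weyl's inequality, $S_\tau$ and $W_\tau$ have rank at most $4/\tau^2$ with probability tending to one. Approximating the filter by polynomials shows that $\|S_\tau-W_\tau\|\to0$ in probability. By the rank bound, the same holds in Frobenius norm.

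For each $\eta>0$, the kernel $w$ is uniformly within $\eta$ of a kernel of some finite rank $r$. The Eckart--Young theorem then gives
\[
\|W_\tau-W\|_F^2=\sum_i\min(\lambda_i(W)^2,\tau^2)\le r\tau^2+\eta^2 .
\]
Choose $\MLP_{\gamma_1}$ uniformly close to $v^{-1}$ on the range of $w$, and then $\tau$ small. This makes $\|K-K^\circ\|_F$ smaller than any prescribed number, with probability tending to one, where $K^\circ=[k(x_i,x_j)/n]$.

Measure each intermediate feature by its root mean square over nodes and anchor tuples. Replacing $K$ by $K^\circ$ changes $Z$ and the anchor features by $O(\|K-K^\circ\|_F)$. Layers and averages are Lipschitz for this norm, so the output changes by $O(\|K-K^\circ\|_F)$, with a constant independent of $n,\tau,\gamma_1$. Finally, in the network that uses $K^\circ$, each average of a bounded function over one index differs from its integral by $O(n^{-1/2})$ in $L^2$. Induction over the layers concludes.
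\end{proof}

It remains to study the $L^2$ closure of the functions \eqref{eq:cpe}. Let $\mathcal N_1\subset L^2(P^{\otimes9})$ be the closure of the scalar outputs of $\Phi_\theta$ in \eqref{eq:cpe}, as functions of $(a_0,\dots,a_7,y)$. Let $\mathcal N_2\subset L^2(P^{\otimes8})$ be the closure of the scalar outputs of $\MLP_{\gamma_3}$, as functions of $(a_0,\dots,a_6,y)$.

Both are closed vector spaces that contain the constants and are stable under the absolute value. By Fact~\ref{fact:meas}, each is the $L^2$ space of a $\sigma$-algebra. Call a function \emph{computable} if it is measurable for the first, and \emph{computable after pooling} if it is measurable for the second. We have the following rules.
\begin{itemize}
\item Both classes are stable under Borel functions of countably many arguments, and under almost everywhere limits.
\item The functions $k(y,a_i)$, $\ k_2(y,y)=\int k(y,z)^2dP(z)$ and $\mu_l(y):=\int k_2(y,z)^ldP(z)$ are computable.
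\item If $f$ is computable, so are $\mathbf Kf$ and $\int f\,dP(y)$, and $\int f\,dP(a_7)$ is computable after pooling.
\end{itemize}
By truncation, the last rule only requires $f$ to be integrable in the variable concerned.

To treat two models together, we use the disjoint union of their spaces of tuples, with half of the mass on each. The rules are unchanged. All formulas below are the same for both models.

\subsubsection{A chart from the first anchor}

Define $\delta(y,z)=\|k_y-k_z\|_{L^2(P)}$ in Example~\ref{ex:A}, and $\delta=\operatorname{dist}$ in Example~\ref{ex:B}.

In Example~\ref{ex:A}, an analytic function that vanishes on a set of positive volume vanishes on $M$. Hence $y\mapsto k_y\in L^2(P)$ is injective. It is an immersion somewhere: otherwise, on an open set where its rank is constant, it would be constant along a curve. By analyticity it is an immersion almost everywhere. In both examples, $\delta$ is a metric that defines the topology of $\X$ and is preserved by automorphisms.

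Call $a_0$ \emph{regular} if it is a Lebesgue point of the density with positive value and, in Example~\ref{ex:A}, a point of immersion. Almost every $a_0$ is regular. For such a point we define a $d$-dimensional Euclidean space $V$ and a bounded map $u:\X\to V$.
\begin{itemize}
\item In Example~\ref{ex:A}, $V\subset L^2(P)$ is the range of the differential of $y\mapsto k_y$ at $a_0$, and $u(y)$ is the orthogonal projection of $k_y-k_{a_0}$ on $V$.
\item In Example~\ref{ex:B}, $V=T_{a_0}M$, and $u=\exp_{a_0}^{-1}$ outside the cut locus, which is a closed null set.
\end{itemize}
Near $a_0$, the map $u$ is a chart of $M$, with $u(a_0)=0$ and $\|u(t)\|\sim\delta(t,a_0)$. It is a local diffeomorphism almost everywhere, by analyticity in Example~\ref{ex:A}. So $u_\#P$ has a density on $V$.

Let $B_r$ be the open $\delta$-ball of radius $r$ around $a_0$ in $\X$, and define
\[
g(y,t)=\tfrac12\big(\delta(y,a_0)^2+\delta(t,a_0)^2-\delta(y,t)^2\big),\qquad \lambda_r=\frac{d+2}{r^2P(B_r)}\,P|_{B_r}.
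\]
The triangle inequality gives $|g(y,t)|=O(\delta(t,a_0))$, uniformly in $y$. For almost every $y$,
\[
g(y,t)=\ip{u(y),u(t)}+o(\|u(t)\|)\qquad\text{as }t\to a_0 .
\]
Indeed, in Example~\ref{ex:A} we have $g(y,t)=\ip{k_y-k_{a_0},k_t-k_{a_0}}$. In Example~\ref{ex:B}, the gradient of $\frac12\operatorname{dist}(y,\cdot)^2$ at $a_0$ is $-u(y)$.

Since $a_0$ is regular, the law of $u/r$ given $B_r$ tends to the uniform law on the unit ball, whose covariance is $I/(d+2)$. Hence, as $r\to0$,
\begin{equation}\label{eq:chart}
\int uu^\top d\lambda_r\to I_V,\qquad \int g(y,t)g(z,t)\,d\lambda_r(t)\to\ip{u(y),u(z)} .
\end{equation}
The second limit holds for almost all $y,z$, and the convergence is bounded.

Let $\mathcal P_{a_0}$ be the family of polynomials
\begin{equation}\label{eq:poly}
p(\eta,\eta')=\iint_{B_r\times B_r}\ip{\eta,u(y)}^i\,\ip{\eta',u(z)}^j\,\kappa(y,z)\,dP(y)\,dP(z).
\end{equation}
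Here $r>0$ is rational, $i,j\ge0$, and $\kappa(y,z)$ is one of $k(y,z)$, $k_2(y,z)$ and $\mu_l(y)$, $l\ge0$. Note that $\mu_0=1$. Put
\[
\xi=(u(a_1),\dots,u(a_6)),\qquad\chi(a_0,\dots,a_6)=\chi(\mathcal P_{a_0},\xi).
\]
Call $(a_0,\dots,a_6)$ \emph{good} if $a_0$ is regular and $\xi$ is generic. Almost every tuple is good, because $u_\#P$ has a density.

\begin{lemma}\label{lem:comp}
The function $\delta(y,a_0)$ and all entries of $\chi$ are computable after pooling.
\end{lemma}

\begin{proof}
The functions $\delta(y,a_i)^2$ are computable, and the operator with kernel $\delta^2$ preserves computability. This is immediate in Example~\ref{ex:B}. In Example~\ref{ex:A} it follows from $\delta(y,z)^2=k_2(y,y)+k_2(z,z)-2k_2(y,z)$, since $k_2$ is the kernel of $\mathbf K^2$, $k_2(\cdot,a_i)=\mathbf Kk_{a_i}$ and $k_2(a_i,a_i)=\int k_{a_i}^2dP$.

Thus $1_{B_r}$, $P(B_r)$ and $d=\lim_{r\to0}\log P(B_r)/\log r$ are computable. So is $\delta(a_0,a_i)$, as the limit of the averages of $\delta(\cdot,a_i)$ over $B_r$. Hence $g(\cdot,a_i)$ is computable, and the operator with kernel $g$ preserves computability.

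Say that a vector $\eta\in V$, depending on the anchors, is computable if the function $y\mapsto\ip{\eta,u(y)}$ is. Then \eqref{eq:chart} gives three properties.
\begin{itemize}
\item The vectors $u(a_1),\dots,u(a_7)$ are computable.
\item If $f$ is computable and integrable in $y$, the vector $\int uf\,dP$ is computable.
\item If $\eta,\eta'$ are computable, so is $\ip{\eta,\eta'}=\lim_{r\to0}\int\ip{\eta,u}\ip{\eta',u}\,d\lambda_r$.
\end{itemize}
The operators with kernel $\kappa$, and their adjoints, preserve computability. Now differentiate \eqref{eq:poly}. For computable $\eta,\eta',\zeta$, the vectors $\nabla_ip(\eta,\eta')$ and $\nabla^2_{ij}p(\eta,\eta')\zeta$ have the form $\int uf\,dP$ with $f$ computable. By induction, all vectors $c(\xi)$ and $C(\xi)u(a_7)$ are computable.

The quantities $\delta(y,a_0)$, $p(0)$ and $\ip{c(\xi),c'(\xi)}$ are therefore computable. They do not depend on $a_7$, so they are also computable after pooling. For the traces, \eqref{eq:chart} gives
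\[
\tr C(\xi)=\lim_{r\to0}\int\ip{C(\xi)u(a_7),u(a_7)}\,d\lambda_r(a_7).\qedhere
\]
\end{proof}

\subsubsection{Identification of the model}

\begin{lemma}\label{lem:ident}
Consider two models from the same example with the same link, possibly equal. If two good tuples satisfy $\chi(a_0,\dots,a_6)=\chi'(a_0',\dots,a_6')$, some isomorphism maps $a_0$ to $a_0'$.
\end{lemma}

\begin{proof}
Corollary~\ref{cor:chi} gives an isometry $U:V\to V'$ that matches the polynomials \eqref{eq:poly}. Compactly supported signed measures are determined by their moments. So, for all $r$ and $\kappa$,
\begin{equation}\label{eq:push}
(Uu\times Uu)_\#\big(\kappa\,(P|_{B_r})^{\otimes2}\big)=(u'\times u')_\#\big(\kappa'\,(P'|_{B'_r})^{\otimes2}\big).
\end{equation}

\emph{Example~\ref{ex:B}.} Take $r$ larger than both diameters, and let $\phi=\exp_{a_0'}\circ\,U\circ u$. With $\kappa=1$, \eqref{eq:push} gives $\phi_\#P=P'$. With $\kappa=k$, it shows that $\phi$ preserves distances almost everywhere. Now $\phi$ is continuous outside the cut locus, and $P$ has full support. Hence $\phi$ preserves all distances on this dense open set, and extends isometrically to $M$. The extension is onto because $P'$ has full support, and it maps $a_0$ to $a_0'$.

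\emph{Example~\ref{ex:A}.} Take $r$ so small that $u$ and $u'$ are injective on the closures of $B_r$ and $B_r'$. Let $B,B'$ be the supports of $P|_{B_r}$ and $P'|_{B'_r}$. By \eqref{eq:push} and continuity, $\phi_0=(u')^{-1}Uu$ is a homeomorphism $B\to B'$ that preserves $k$, $k_2$ and all the $\mu_l$. It maps $a_0$ to $a_0'$.

Let $\mathcal H_l$ be the closed span of the tensors $k_y^{\otimes l}$, $y\in B$. If $\zeta\perp\mathcal H_l$, the analytic function $y\mapsto\ip{\zeta,k_y^{\otimes l}}$ vanishes on $B$, hence on $M$. Thus $\mathcal H_l$ contains $k_y^{\otimes l}$ for every $y$, and contains $T_l=\int k_y^{\otimes l}dP(y)$.

Since $\phi_0$ preserves $k_2$, there is a unitary map $\mathcal U:\mathcal H_1\to\mathcal H_1'$ with $\mathcal Uk_y=k'_{\phi_0(y)}$ for $y\in B$. Then $\mathcal U^{\otimes l}$ maps $\mathcal H_l$ onto $\mathcal H'_l$. Since $\ip{T_l,k_y^{\otimes l}}=\mu_l(y)$, it maps $T_l$ to $T_l'$.

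So $\mathcal U$ matches all moments of the laws of $k_y$ under $P$ and of $k'_y$ under $P'$. These laws have compact support, so $\mathcal U$ maps one to the other by Stone--Weierstrass. The relation $k'_{\phi(y)}=\mathcal Uk_y$ therefore defines a homeomorphism $\phi:\X\to\X'$, which extends $\phi_0$ and satisfies $\phi_\#P=P'$.

It remains to show that $e(y,z)=k'(\phi(y),\phi(z))-k(y,z)$ vanishes. We have $e(\cdot,z)=Lk_z$, where $Lf=(\mathcal Uf)\circ\phi-f$ is a bounded linear map $\mathcal H_1\to L^2(P)$. Since $e=0$ on $B\times B$, the map $1_BL$ vanishes on $\mathcal H_1$. Hence $e=0$ on $B\times\X$. By symmetry of $e$, we get $Lk_z=0$ for all $z\in B$, and so $L=0$.
\end{proof}

\subsubsection{End of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
Let $h$ be continuous, scalar and invariant. By Lemma~\ref{lem:ident}, on good tuples $h(a_0)$ depends only on $\chi$. By Lemma~\ref{lem:comp} and Fact~\ref{fact:meas}, it is computable after pooling. Hence $h(a_0)(r-\delta(y,a_0))_+$ lies in $\mathcal N_2$. Integrating over the anchors and using Lemma~\ref{lem:conv}, we see that $\F_\PE$ contains the closed span of the invariant functions
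\[
J_rh(y)=\int h(a)\,(r-\delta(y,a))_+\,dP(a),\qquad r>0 .
\]
Suppose that a scalar $f\in\Linv$ is orthogonal to all of them. The function $J_rf$ is continuous and invariant, so we may take $h=J_rf$. Since $J_r$ is self-adjoint, this gives $J_rf=0$. By the Lebesgue differentiation theorem at regular points, $J_rf/J_r1\to f$ almost everywhere. So $f=0$.

Thus $\F_\PE$ contains all scalar invariant functions. Vector-valued functions follow by running networks in parallel. Proposition~\ref{prop:ceiling} gives the reverse inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
By Lemma~\ref{lem:ident}, good tuples from the two models never have the same $\chi$. By Lemma~\ref{lem:comp} and Fact~\ref{fact:meas}, the indicator of the second model lies in $\mathcal N_2$. Integrate over the anchors and apply Lemma~\ref{lem:conv}.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:wl}}

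If the models are not isomorphic, the previous proof gives a continuous network for which $\int\cPE\,dP$ differs between them. All features are bounded. The difference therefore persists when ReLU is replaced by a close enough polynomial, and $k=v^{-1}\circ w$ by a close enough polynomial in $w$.

The resulting expression is built from $w$ by products, linear combinations and integrations. At most ten variables are free at any stage: the eight anchors, the node, and one variable about to be integrated. It is thus a linear combination of densities $t(F,w)$, and its syntax tree gives each $F$ a tree decomposition with bags of size at most ten. One of these densities differs between the two models. \qed

\section{Proofs of Sec.~\ref{sec:alg}}

\subsection{Stabilizers of four vectors}

Let $E$ be a Euclidean space, and $H\subset O(E)$ a compact group with Lie algebra $\mathfrak h$. The \emph{index} of a simple ideal $\mathfrak s$ is the number $\ell$ such that $\tr_EX^2=\ell\tr(\operatorname{ad}X)^2$ for $X\in\mathfrak s$.

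Let $\mathfrak s_1,\mathfrak s_2,\dots$ be the simple ideals of index at most $1/4$. Let $E_i=\mathfrak s_iE$, and let $E_0$ be the orthogonal complement of $\sum_{i\ge1}E_i$. Let $\A$ be the sum of the commutants $\operatorname{End}_{\mathfrak s_i}(E_i)$, each extended by zero. For $y=(y_1,y_2)\in E^2$, let $q(y)$ be the list formed by the $E_0$-components of $y_1,y_2$ and the numbers $\ip{Ry_a,y_b}$, for $R\in\A$ and $a,b\in\{1,2\}$.

\begin{lemma}\label{lem:lie}
The following hold.
\begin{enumerate}
\item[(a)] The $E_i$ are mutually orthogonal. For $i\ge1$, $E_i\cong\KK_i^{n_i\times m_i}$ with $m_i>2n_i$, and $\A=\bigoplus_i\KK_i^{n_i\times n_i}$ acts on the left.
\item[(b)] Every $H$-invariant function on $E^2$ is a function of $q$.
\item[(c)] For almost every $(z_1,\dots,z_4)\in E^4$, each $X\in\mathfrak h$ that annihilates $z_1,\dots,z_4$ vanishes on $E_0$ and commutes with $\A$.
\end{enumerate}
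\end{lemma}

\begin{proof}
(a) The index is additive, so the irreducible summands of $E_i$ appear in Fact~\ref{fact:index}. Only $\mathfrak{so}(6)$, $\mathfrak{so}(7)$ and $\mathfrak{so}(8)$ have two inequivalent representations in that list, and two of them together exceed $1/4$. Hence $E_i$ consists of $n_i$ copies of a single module $\KK_i^{m_i}$. The bound on the index gives $4n_i\le m_i+1$, and $n_i=1$ for the two exceptional modules. In particular $m_i>2n_i$.

The skew-adjoint part of $\KK_i^{n_i\times n_i}$ has dimension less than $\dim\mathfrak s_i$. So if $j\ne i$ and $\dim\mathfrak s_j\ge\dim\mathfrak s_i$, the simple algebra $\mathfrak s_j$, which commutes with $\mathfrak s_i$, acts trivially on $E_i$. This gives $E_i\perp E_j$.

(b) Stack the $E_i$-components of $y_1,y_2$ into $Y\in\KK_i^{2n_i\times m_i}$. Then $q(y)$ determines $YY^*$, and $Y=(YY^*)^{1/2}F$ for some $F$ with orthonormal rows. By Fact~\ref{fact:index}, the group generated by $\mathfrak s_i$ is transitive on such frames $F$. It acts trivially on the other summands.

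(c) The other ideals of $\mathfrak h$ commute with $\mathfrak s_i$. So $X$ acts on $E_i$ as $Y\mapsto LY+YL'$, with $L,L'$ skew-Hermitian. Let $Y_a$ be the $E_i$-component of $z_a$. The equations $LY_a+Y_aL'=0$ imply that $L$ commutes with $Y_1Y_2^*$ and $Y_1Y_3^*$. For almost every tuple, these two matrices generate the real algebra $\KK_i^{n_i\times n_i}$. Thus $L$ is central, and $X$ commutes with $\A$.

Let $H_0$ be the image in $O(E_0)$ of the centralizer of $\A$ in $H$. This centralizer is a closed normal subgroup. Hence the simple ideals of $H_0$ are simple ideals of $\mathfrak h$ other than the $\mathfrak s_i$. They act on each $E_i$, $i\ge1$, through the center of $\A$, and so trivially. Their index on $E_0$ therefore exceeds $1/4$. The center and the simple ideals are mutually orthogonal for both trace forms, so
\begin{equation}\label{eq:ave}
-4\tr_{E_0}X^2>-\tr(\operatorname{ad}X)^2\qquad\text{for all nonzero }X\in\operatorname{Lie}(H_0).
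\end{equation}
By the principal orbit theorem, at almost every point of $E_0^4$ the stabilizer in $H_0$ acts trivially on the normal space of the orbit. The tangent space of the orbit is a quotient of the adjoint representation. So an element of the stabilizer's Lie algebra satisfies $-4\tr_{E_0}X^2\le-\tr(\operatorname{ad}X)^2$. By \eqref{eq:ave} it is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $N=E^\perp$. We may assume $N\ne0$. For $y\in E^2$, the Hessian $\nabla^2p(y)$ preserves $E^2$. It is symmetric, so it also preserves $N^2$. The same holds for any stable subspace.

\paragraph{Step 1: moving the subspace.}
Choose words whose values at $\xi$ form a basis of $E$. For $\nu$ in a small ball of $N^6$, their values at $\xi+\nu$ remain independent. Since $\xi$ is generic, they span $E^\nu:=E(\xi+\nu)$. Hence the orthogonal projector $\Pi$ on $E^\nu$ is smooth in $\nu$.

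For a direction $\sigma\in N^6$, let $D_\sigma:E^\nu\to(E^\nu)^\perp$ be the restriction of $\partial_\sigma\Pi$. Let $\D^\nu$ be the space of these maps. Every smooth section $e(\nu)\in E^\nu$ satisfies $(I-\Pi)\partial_\sigma e=D_\sigma e$. In particular, $D_\sigma(\xi_a+\nu_a)=(I-\Pi)\sigma_a$. So the evaluation map
\begin{equation}\label{eq:eval}
\D^\nu\to\big((E^\nu)^\perp\big)^6,\qquad D\mapsto(Dz_1,\dots,Dz_6)
\end{equation}
is bijective for $z=\xi+\nu$, if the ball is small. Its determinant is polynomial in $z$, so it is bijective for almost every $z\in(E^\nu)^6$. For such a $z$, let $D^{a,\eta}$ be the element that maps $z_a$ to $\eta$ and the other five vectors to $0$. These elements span $\D^\nu$.

Along a path $\nu(t)$, \emph{parallel transport} is the family of isometries $\mathcal T_t:E^{\nu(0)}\to E^{\nu(t)}$ defined by $\dot{\mathcal T}_te\perp E^{\nu(t)}$, that is, $\dot{\mathcal T}_te=D_{\dot\nu}\mathcal T_te$. Since $E^{\nu(t)}$ is stable,
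\begin{equation}\label{eq:transport}
\frac{d}{dt}\,p(\mathcal T_ty)=\ip{\nabla p(\mathcal T_ty),\dot{\mathcal T}_ty}=0 .
\end{equation}
Differentiating the section $\nabla p(\mathcal T_ty)$ also gives
\begin{equation}\label{eq:der}
D\nabla p(y)=\nabla^2p(y)\,Dy\qquad\text{for }D\in\D^\nu,\ y\in(E^\nu)^2 .
\end{equation}

Let $H^\nu\subset O(E^\nu)$ be the group that preserves the restrictions of all $p\in\mathcal P$. It defines $E_0^\nu$ and $\A^\nu$ as in Lemma~\ref{lem:lie}. By \eqref{eq:transport}, parallel transport preserves these objects. Steps 2 and 3 apply at each $\nu$, which we drop from the notation.

\paragraph{Step 2: the curvature.}
The curvature of parallel transport is given by the skew maps $X=D^\top D'-D'^\top D$, with $D,D'\in\D$. By \eqref{eq:der} and the symmetry of the Hessian,
\[
\ip{\nabla p(y),Xy}=\ip{\nabla^2p(y)Dy,D'y}-\ip{\nabla^2p(y)D'y,Dy}=0 .
\]
So $X\in\mathfrak h$.

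Choose $z\in E^6$ such that \eqref{eq:eval} is bijective and any four of its vectors satisfy Lemma~\ref{lem:lie}(c). For $D=D^{a,\eta}$ and $D'=D^{b,\eta'}$, the map $X$ annihilates every $z_c$ with $c\notin\{a,b\}$. There are at least four such vectors. By bilinearity, \emph{for all $D,D'\in\D$, the map $X$ vanishes on $E_0$ and commutes with $\A$.}

\paragraph{Step 3: the algebra acts on $N$.}
For $e\in E_0$ and $e'\in E$, the equation $Xe=0$ reads $\ip{D'e,De'}=\ip{De,D'e'}$. Take $D=D^{a,\eta}$, $D'=D^{c,\eta'}$ and $e'=z_c$, with $a\ne c$. We get $\ip{De,\eta'}=0$. Hence every $D\in\D$ vanishes on $E_0$.

For $R\in\A$ and $e,e'\in E$, the equation $XR=RX$ reads
\begin{equation}\label{eq:comm}
\ip{D'Re,De'}-\ip{DRe,D'e'}=\ip{D'e,DR^\top e'}-\ip{De,D'R^\top e'} .
\end{equation}
First take distinct $a,b,c$, with $e=z_a$, $e'=z_c$, $D=D^{b,\eta}$ and $D'=D^{c,\eta'}$. This gives $D^{b,\eta}Rz_a=0$. Therefore
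\[
DRz_a=\rho_a(R)Dz_a\quad\text{for all }D\in\D,\qquad\text{where }\rho_a(R)\eta:=D^{a,\eta}Rz_a .
\]
Next take $e'=z_c$, $D'=D^{c,\eta'}$, any $D$ with $Dz_c=0$, and any $e$. Then $DR^\top z_c=0$, and \eqref{eq:comm} becomes $\ip{DRe,\eta'}=\ip{De,\rho_c(R^\top)\eta'}$. Thus $DR=\rho_c(R^\top)^\top D$ whenever $Dz_c=0$.

With $D=D^{a,\eta}$, evaluation at $z_a$ gives $\rho_a(R)=\rho_c(R^\top)^\top$ for all $a\ne c$. So all the $\rho_a$ equal a single map $\rho$, and
\begin{equation}\label{eq:rho}
DR=\rho(R)D\quad\text{for all }D\in\D,\qquad\rho(R^\top)=\rho(R)^\top .
\end{equation}
The ranges of the maps $D$ span $N$. Hence \eqref{eq:rho} determines $\rho$ and shows that it is multiplicative. It maps the unit of $\A$ to $I_N$, because $D$ vanishes on $E_0$.

So $\hat R=R\oplus\rho(R)$ is a representation of $\A$ on $V$ that respects transposition. Decomposing it into irreducible modules gives the decomposition of $V$ in (i). Let $G$ be the identity component of the group of orthogonal maps that fix $E_0$ pointwise and commute with all $\hat R$. This is the group in (i).

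\paragraph{Step 4: this action does not depend on $\nu$.}
The algebras $\A^\nu$ form a parallel bundle over the ball, and by Step 2 this bundle is flat. Each $R\in\A^0$ therefore extends to a smooth parallel section $R(\nu)\in\A^\nu$. The operator $\hat R(\nu)\in\operatorname{End}(V)$ is smooth, by \eqref{eq:rho} evaluated at $\xi+\nu$.

Differentiate the relation $\hat R\,\mathcal T_te=\mathcal T_tRe$ at the start of a path with direction $\sigma$. We obtain
\[
(\partial_\sigma\hat R)e+\rho(R)D_\sigma e=D_\sigma Re .
\]
By \eqref{eq:rho}, this says that $(\partial_\sigma\hat R)\Pi=0$, at every $\nu$. Differentiate again in a direction $\sigma'$. Since second derivatives commute,
\[
(\partial_\sigma\hat R)D_{\sigma'}=(\partial_{\sigma'}\hat R)D_\sigma .
\]
Choose $D_\sigma=D^{a,\eta}$ and $D_{\sigma'}=D^{b,\eta'}$ with $a\ne b$, and evaluate at $z_b$. This gives $(\partial_\sigma\hat R)\eta'=0$ for all $\eta'\in(E^\nu)^\perp$. Hence $\partial_\sigma\hat R=0$ for a spanning set of directions, and $\hat R$ is constant.

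\paragraph{Step 5: proof of (i).}
Extend $q$ from $E^2$ to $V^2$ by using $\hat R$ in place of $R$. Let $\mathcal T_\nu:E\to E^\nu$ be parallel transport along the segment from $0$ to $\nu$. It fixes $E_0$ pointwise by Step 3, and satisfies $\mathcal T_\nu R=\hat R\mathcal T_\nu$ by Step 4. So it preserves $q$. It preserves $p$ by \eqref{eq:transport}. By Lemma~\ref{lem:lie}(b), $p$ is therefore a function of $q$ on the set $\bigcup_\nu(E^\nu)^2$.

This set has nonempty interior in $V^2$, because $(\nu,y)\mapsto\mathcal T_\nu y$ is a submersion at $(0,(\xi_1,\xi_2))$. Since $G$ preserves $q$, the derivatives of $p$ along $\operatorname{Lie}(G)$ vanish on an open set. They are polynomials, so they vanish everywhere, and $p$ is $G$-invariant.

\paragraph{Step 6: proof of (ii).}
The two families have the same stable subspaces inside $E$, so $\xi$ generates $E$ for both. They have the same restrictions to $E^2$, hence the same $H$, $E_0$ and $\A$.

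They also have the same space $\D$. Indeed, take one element from each, $D$ and $D'$, with the same values on $\xi$. By \eqref{eq:der} and the equality of the Hessians, $\ker(D-D')$ is stable. It contains $\xi$, so $D=D'$.

By \eqref{eq:rho}, the two families then have the same $\rho$, hence the same $G$. Since $m_i>2n_i$, every $G$-orbit in $V^2$ meets $E^2$. The polynomials $p$ and $p'$ are $G$-invariant and agree on $E^2$, so they are equal. \qed

\subsection{Proof of Cor.~\ref{cor:chi}}

Since the inner products of words agree, $c(\xi)\mapsto c(\xi')$ extends to an isometry from $E=E(\xi)$ onto $E'=E(\xi')$. It intertwines the gradients at pairs of words, hence on all of $E^2$ by density. As $p(0)=p'(0)$, it matches the values too. It also intertwines the restrictions of the Hessian blocks to $E$ and $E'$.

Operator words thus have the same traces on $E$ and $E'$, and by subtraction on $E^\perp$ and $E'^\perp$. The family of Hessian blocks is closed under transposition. Fact~\ref{fact:trace} gives an isometry $E^\perp\to E'^\perp$ that intertwines these blocks.

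Let $U$ be the direct sum of the two isometries. Then $p$ and $p'\circ U$ have the same value, gradient and Hessian on $E^2$. Since $U\xi=\xi'$, the tuple $\xi$ is generic for the family $(p'\circ U)$. Theorem~\ref{thm:alg}(ii) concludes. \qed

\section{Third-party results}

\begin{fact}[{\cite{lr}; see \cite[App.~D]{kv}}]\label{fact:conc}
If $\alpha_n\gtrsim(\log n)/n$, then $S-[w(x_i,x_j)/n]_{ij}$ tends to $0$ in operator norm, in probability.
\end{fact}

\begin{fact}[Table of indices in \cite{ave}]\label{fact:index}
Up to automorphisms, the nontrivial real irreducible representations of compact simple Lie algebras with index at most $1/4$ are:
\[
\begin{array}{c|ccccc}
\text{algebra}&\mathfrak{so}(m),\ m\ge6&\mathfrak{su}(m),\ m\ge4&\mathfrak{sp}(m),\ m\ge3&\mathfrak g_2&\mathfrak{spin}(7)\\\hline
\text{module}&\R^m&\mathbb C^m&\mathbb H^m&\R^7&\R^8\\
\text{index}&1/(m-2)&1/m&1/(m+1)&1/4&1/5
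\end{array}
\]
(The table in \cite{ave} lists complex representations. The index doubles when one that is not of real type is viewed as a real module.) The three classical groups are transitive on orthonormal $j$-frames for $j<m$. The groups $G_2$ and $\mathrm{Spin}(7)$ are transitive on orthonormal $2$-frames \cite{harvey}.
\end{fact}

\begin{fact}[\cite{procesi}]\label{fact:trace}
Two families of real square matrices are simultaneously orthogonally similar if all corresponding words in the matrices and their transposes, including the empty word, have equal traces. Countable families reduce to finite ones by compactness of the orthogonal group.
\end{fact}

\begin{fact}[Standard measure theory]\label{fact:meas}
On a probability space, a closed subspace of $L^2$ that contains the constants and is stable under the absolute value is the $L^2$ space of a sub-$\sigma$-algebra. On a standard probability space, let $\chi$ be a measurable map to $\R^{\mathbb N}$, and let $h$ be a measurable function that is constant on the fibers of $\chi$ within a set of full measure. Then $h$ is almost everywhere a Borel function of $\chi$, by Lusin's separation theorem.
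\end{fact}

\end{document}
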